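\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\spn}{\operatorname{span}}
\begin{document}
\title{\textbf{Distributed Detection with Randomly Located Byzantines: Exact Solution for Trees and Size-Independent Bounds for Planar Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies distributed detection over multi-hop networks whose relays are captured independently at random by a fully informed attacker. For trees with noisy sensors, we show that forwarding one clipped log-likelihood ratio per link is exactly minimax among all protocols. We then consider networks in which a single source knows the hypothesis. For an arbitrary topology, the minimax error is bounded above and below by a linear program over the cuts. Our main result concerns planar networks with Byzantine links. There, the minimax error is bounded above and below by an ordinary link failure probability, evaluated in a graph obtained by merging faces of the network. As a consequence, a randomized polynomial time algorithm finds a number $q$ such that the fraction of Byzantine links needed to blind the fusion center (FC) lies between $cq^2$ and $Cq\log^3(1/q)$. The constants are absolute, so the guarantee does not depend on the size, depth or degrees of the network. Examples show that neither power of $q$ can be improved for this algorithm.
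\end{abstract}

\section{Introduction}
A basic quantity in distributed detection with Byzantines is the blinding fraction, the smallest proportion of compromised nodes that makes the data at the fusion center (FC) useless. In a parallel network it depends only on the sensors. In a multi-hop network a Byzantine can also falsify everything that it relays, and the topology becomes part of the answer.

If every report has a single route, the problem has a recursive structure. If there are many routes, the FC can check them against one another, and the attacker can coordinate distant nodes to defeat these checks. Resilience to ordinary failures is then a poor guide. Section~\ref{examples} gives planar networks that stay connected with high probability when half of their links fail, but are blinded by an arbitrarily small fraction of Byzantine links. Our aim is to determine how many randomly located Byzantines a given network can tolerate.

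\subsection{Related Work}
Marano, Matta and Tong~\cite{MMT} found the blinding fraction of parallel networks. Kailkhura \emph{et al.}~\cite{Ktree,Ksource} studied trees in which Byzantines flip bits without knowing the hypothesis and each path contains at most one of them. The starting point of the present work is~\cite{Ksource}, which leaves arbitrary topologies and collusion as open questions. Our attacker is stronger than theirs, since it knows the hypothesis and coordinates all captured nodes.

Our solution for trees nests Huber's clipped test~\cite{Huber}. Least favorable distributions were used in~\cite{Ho} for networks with uncertain observations and honest relays. Recursive majority was analyzed in~\cite{MPW} against an adversary that controls random subtrees.

For general graphs, the classical theory bounds the number of faults and lets the attacker place them~\cite{Dolev}. An exact error exponent for that setting, with signatures, was recently obtained in~\cite{MC}. A constant rate of random Byzantine faults has been handled on specially designed networks, for example in~\cite{MT}.

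Three results from probability are close to ours. Li~\cite{Li} proved that a spread random set can be covered by two dependent Bernoulli sets. We use his argument in Section~\ref{general}. The theorem of Frankston \emph{et al.}~\cite{FKNP} compares spread sets with ordinary random failures, but loses a factor logarithmic in the size of the system. Easo, Severo and Tassion~\cite{EST} bounded the number of minimal cuts under the hypothesis that every vertex percolates with uniformly positive probability. For planar networks, our main theorem has no size-dependent loss and needs no uniformity hypothesis.

\subsection{Main Contributions}
\begin{itemize}
\item For trees with conditionally independent, finite-valued observations, we obtain the minimax protocol and its worst attack at every false alarm level. Collusion gives the attacker no advantage (Theorem~\ref{thtree}).
\item For an arbitrary network with a single source that knows the hypothesis, we bound the minimax error on both sides in terms of spread measures on cuts (Theorem~\ref{thgen}).
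\item For planar networks with such a source and Byzantine links, we reduce the problem to ordinary link failures in an efficiently computable graph, up to a polynomial change of the fault rate (Theorem~\ref{thmain}). This is our main result. It gives an explicit fusion rule and a size-independent approximation of the blinding fraction.
\item The attack in the main result rests on a local lemma for arbitrarily many increasing events that never share a pivotal element (Lemma~\ref{lemlocal}).
\end{itemize}

Section~\ref{model} describes the model. Sections~\ref{tree}, \ref{general} and~\ref{planar} treat tree, arbitrary and planar networks, respectively, and Section~\ref{concl} concludes. The two main lemmas are proved in the appendices.

\section{System Model}\label{model}
The network is a finite connected undirected graph $G=(V,E)$, known to all nodes. Parallel links are allowed. The FC is a node $o$.

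\subsection{Operation of the Nodes}
Under hypothesis $H_h$, $h\in\{0,1\}$, node $v$ observes a finite-valued variable $X_v$ with law $P_{v,h}$, independently of the other nodes. A protocol has finitely many synchronous rounds. In each round, an honest node sends each neighbor a message that may depend on its observation, its random coins and everything it has received. At the end the FC decides. Communication and computation are not restricted.

\subsection{Attack Model}
A set $U\subseteq V\setminus\{o\}$ of nodes is vulnerable. Each $v\in U$ is Byzantine with probability $\alpha_v\in(0,1)$, independently of everything else, and $S$ denotes the set of Byzantines. The attacker knows $S$, the hypothesis, all observations and all coins, and chooses every message sent from $S$. A vulnerable link is modeled by placing on it a vulnerable relay with no observation.

We write $\mu_q$ for the law of a random subset that contains each element independently with probability $q$. An element $e$ is \emph{pivotal} at $W$ for an event or function if its values at $W\cup\{e\}$ and $W\setminus\{e\}$ differ. We use two standard facts~\cite{Grimmett}. By Harris' inequality, two increasing events, or two decreasing events, are positively correlated under $\mu_q$. By Russo's formula,
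$\frac{d}{dq}\E_q f=\sum_e\E_q[f(W\cup\{e\})-f(W\setminus\{e\})]$. Logarithms are natural.

\subsection{Minimax Testing at the Fusion Center}
Let $P_F$ and $P_M$ be the false alarm and miss probabilities of a protocol, each maximized over attacks. The minimax error is $R=\inf(P_F+P_M)$, taken over all protocols. The FC is \emph{blind} if $R=1$.

A \emph{state} is a pair $(S,x)$ consisting of a Byzantine set and an observation vector. Let $\mathbb P_h$ be its law under $H_h$. Two states $(S,x)$ and $(S',x')$ are \emph{confusable} if $x$ and $x'$ agree on the component of $o$ in $G-(S\cup S')$. The next proposition is a probabilistic form of the classical flooding and two-execution arguments~\cite{Dolev}.

\begin{proposition}\label{prop}
The minimax error is
\begin{equation}\label{dual}
R=\min\,[\mathbb P_0(\mathcal A_0^c)+\mathbb P_1(\mathcal A_1^c)],
\end{equation}
where the minimum is over families such that no state in $\mathcal A_0$ is confusable with a state in $\mathcal A_1$. It also equals the largest probability of a confusable pair under a coupling of $\mathbb P_0$ and $\mathbb P_1$.
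\end{proposition}
\begin{IEEEproof}
The two expressions agree by the max-flow min-cut theorem on the bipartite graph of confusable pairs.

For the upper bound, relay each $X_v$ separately along every simple path from $v$ to $o$. Call $(S,x)$ consistent if, for each $v$, every such path that avoids $S$ delivered $x_v$. The true state is consistent, and any two consistent states are confusable. Decide $H_0$ if and only if some state in $\mathcal A_0$ is consistent. Under $H_h$, this is correct whenever the true state is in $\mathcal A_h$.

For the lower bound, the attacker samples the partner of the true state from an optimal coupling. Consider two executions with the same coins, one for each state. A node that is Byzantine in only one execution sends there what its honest copy sends in the other. A node that is Byzantine in both sends a fixed message. If the states are confusable, induction on the round shows that every node in the component of $o$ in $G-(S\cup S')$ has the same view in both executions. The FC then errs in exactly one of them.
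\end{IEEEproof}

Enlarging $S$ and $S'$ preserves confusability, so $R$ is nondecreasing in each $\alpha_v$.

\section{Optimal Attack and Detector in Tree Networks}\label{tree}
Let $G$ be a tree rooted at $o$, with all other nodes vulnerable. Assume that $P_{v,0}$ and $P_{v,1}$ have the same support. Working upward from the leaves, we define laws $\tilde Q_{v,h}$ and $Q_{v,h}$ for the data in the subtree of $v$. First,
\[
\tilde Q_{v,h}=P_{v,h}\otimes\bigotimes_{w\text{ child of }v}Q_{w,h}.
\]
For $v\ne o$, put $\rho_v=\alpha_v/(1-\alpha_v)$. If the total variation distance between $\tilde Q_{v,0}$ and $\tilde Q_{v,1}$ exceeds $\rho_v$, continuity gives $a_v<0<b_v$ with
\[
\sum_y\big(e^{a_v}\tilde Q_{v,0}(y)-\tilde Q_{v,1}(y)\big)_+
=\sum_y\big(e^{-b_v}\tilde Q_{v,1}(y)-\tilde Q_{v,0}(y)\big)_+=\rho_v .
\]
We then define the probability laws
\begin{equation}\label{lfd}
Q_{v,0}=(1-\alpha_v)\max\{\tilde Q_{v,0},e^{-b_v}\tilde Q_{v,1}\},\quad
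Q_{v,1}=(1-\alpha_v)\max\{\tilde Q_{v,1},e^{a_v}\tilde Q_{v,0}\}.
\end{equation}
Otherwise $(1-\alpha_v)\max\{\tilde Q_{v,0},\tilde Q_{v,1}\}$ has mass at most one. We let $Q_{v,0}=Q_{v,1}$ be any law above it with the same support, and set $a_v=b_v=0$.

In the \emph{clipping protocol}, node $v$ sends its parent
\[
L_v=\log\frac{P_{v,1}(X_v)}{P_{v,0}(X_v)}+\sum_{w\text{ child of }v}M_w,
\]
where $M_w$ is the number received from $w$, clipped to $[a_w,b_w]$. The FC applies a possibly randomized threshold test to $L_o$.

\begin{theorem}\label{thtree}
On such a tree, for every $\delta\in[0,1]$, the clipping protocol with a suitable threshold minimizes $P_M$ among all protocols with $P_F\le\delta$. The minimum equals the Neyman--Pearson error for $\tilde Q_{o,0}$ against $\tilde Q_{o,1}$. A worst attack on this protocol has each Byzantine $v$ send $b_v$ under $H_0$ and $a_v$ under $H_1$.
\end{theorem}
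\begin{IEEEproof}
By~\eqref{lfd} and induction, in an honest execution $L_v=\log(\tilde Q_{v,1}/\tilde Q_{v,0})$ and $M_v=\log(Q_{v,1}/Q_{v,0})$ as functions of the data. Write $Q_{v,h}=(1-\alpha_v)\tilde Q_{v,h}+\alpha_vF_{v,h}$. The law $F_{v,0}$ is concentrated on $\{M_v=b_v\}$, and $F_{v,1}$ on $\{M_v=a_v\}$.

Against any protocol, each Byzantine $v$ can draw fictitious data from $F_{v,h}$ and simulate an honest subtree with these data. The FC then sees an honest execution with data law $\tilde Q_{o,h}$. The Neyman--Pearson lemma gives the lower bound.

In the clipping protocol, $L_o$ is nondecreasing in every message. Thus, for each state, it is largest when all Byzantines send $b_v$ and smallest when they all send $a_v$. By induction, these two attacks give $L_o$ its laws under $\tilde Q_{o,0}$ and $\tilde Q_{o,1}$, respectively. Hence the lower bound is attained.
\end{IEEEproof}

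Neither attack in the proof requires communication among the Byzantines. If the FC has $N_1$ children with identical subtrees, Stein's lemma gives the miss exponent per subtree as $D(Q_{v,0}\|Q_{v,1})$ when $N_1\to\infty$, for any $\delta\in(0,1)$.

\section{Blinding in Arbitrary Networks}\label{general}
In the rest of the paper we isolate the effect of the topology. An honest source $s\neq o$ observes the hypothesis exactly, the other nodes observe nothing, and $\alpha_v=\alpha$ on $U$. We write $R(\alpha)$ for the minimax error and $\alpha_{\rm blind}=\inf\{\alpha:R(\alpha)=1\}$. A \emph{cut} is a subset of $U$ that meets every path from $s$ to $o$, and we assume that $U$ is a cut. Two states under opposite hypotheses are now confusable exactly when $S\cup S'$ is a cut.

\begin{definition}
A nonnegative measure $\nu$ on sets is $q$-\emph{spread} if $\nu\{K:K\supseteq T\}\le q^{|T|}$ for every $T$, including $T=\emptyset$. Let $\Phi(q)$ be the largest mass of a $q$-spread measure on cuts, and let $q_*=\inf\{q:\Phi(q)=1\}$.
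\end{definition}

\begin{theorem}\label{thgen}
For every single-source network and every $\alpha\in(0,1)$,
\[
\Phi(\alpha)\le R(\alpha)\le4\,\Phi(2\sqrt\alpha).
\]
In particular, $q_*^2/64\le\alpha_{\rm blind}\le q_*$.
\end{theorem}
\begin{IEEEproof}
The lower bound is Li's argument~\cite{Li}, applied to two families. Let $f_0,f_1$ be the indicators of optimal families in~\eqref{dual}, with means $m_0,m_1$. Expand them in the orthonormal basis $\chi_T=\prod_{e\in T}\chi_e$, where $\chi_e(S)=(1_{e\in S}-\alpha)/\sqrt{\alpha(1-\alpha)}$. Put $\beta=(1-\alpha)/\alpha$. For a cut $K$, the product $\prod_{e\in K}(1-\beta\chi_e(S)\chi_e(S'))$ vanishes unless $K\subseteq S\cup S'$. Multiplying by $f_0(S)f_1(S')$ and averaging over independent $S,S'$ gives
\[
\sum_{T\subseteq K}(-\beta)^{|T|}\hat f_0(T)\hat f_1(T)=0.
\]
Integrate against an $\alpha$-spread measure of mass $\phi=\Phi(\alpha)$. Since $\alpha\beta\le1$, Cauchy--Schwarz and Parseval give $\phi^2m_0m_1\le y$, where $y=(1-m_0)(1-m_1)$. Now $m_0m_1=1-R+y$ and $y\le R^2/4$. Hence $\phi^2(1-R)\le(1-\phi^2)R^2/4$, which gives $\phi\le R/(2-R)\le R$.

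For the upper bound, put $q=2\sqrt\alpha$. Linear programming duality, as in~\cite{Tal}, gives $w_T\ge0$ with $\sum_{T\subseteq K}w_T\ge1$ for every cut $K$ and $\sum_Tw_Tq^{|T|}=\Phi(q)$. Let $\mathcal A$ consist of the sets $S$ with
\[
\sum_{T:\,|T\cap S|\ge|T|/2}w_T<\tfrac12 .
\]
Every $T\subseteq S\cup S'$ has at least half of its elements in $S$ or in $S'$, so no union of two members of $\mathcal A$ is a cut. Also, $|T\cap S|\ge|T|/2$ has probability at most $2^{|T|}\alpha^{|T|/2}=q^{|T|}$. Markov's inequality gives $\mu_\alpha(\mathcal A^c)\le2\Phi(q)$, and~\eqref{dual} applies with $\mathcal A_0=\mathcal A_1=\mathcal A$.

Finally, if $R(\alpha)=1$ then $\Phi(2\sqrt\alpha)\ge1/4$, and normalizing the measure gives $\Phi(8\sqrt\alpha)=1$.
\end{IEEEproof}

The linear program defining $\Phi$ has exponentially many variables and constraints. Next, we remove this obstacle for planar networks.

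\section{Blinding in Planar Networks}\label{planar}
Let $G$, including $s$ and $o$, be drawn in the plane, and let its links be the vulnerable elements. The dual graph has one vertex for each face and one edge for each link. Fix a path from $s$ to $o$. Give its links the sign $1\in\mathbb F_2$ and all other links the sign $0$. The sign of a dual path or cycle is the sum of the signs of its edges, and a cycle of sign $1$ is \emph{odd}. Loops and pairs of parallel edges count as cycles. By planar duality, a set of links is a cut if and only if it contains an odd dual cycle.

\subsection{Face Merging Algorithm}
Let $x\ne y$ be vertices of a signed multigraph and let $\sigma\in\mathbb F_2$. To \emph{merge} $(x,y,\sigma)$, add $\sigma$ to the sign of every non-loop edge at $y$, and then identify $y$ with $x$, keeping all edges. Let $\tau_q(x,y,\sigma)$ be the probability that $W\sim\mu_q$ contains an $x$--$y$ path of sign $\sigma$ in the current graph.

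\begin{definition}
A $q$-\emph{reduction} of $G$ is a signed multigraph $\Gamma$ obtained from the dual by a sequence of merges such that:
\begin{enumerate}
\item each merge has $\tau_q\ge1/600$ when it is performed;
\item any two distinct vertices of $\Gamma$ are connected by $W\sim\mu_q$ with probability at most $1/100$.
\end{enumerate}
Its \emph{failure probability} $\pi$ is the probability that $W\sim\mu_q$ contains an odd cycle of $\Gamma$.
\end{definition}

\begin{algorithm}
\caption{Face Merging}\label{alg}
\begin{algorithmic}[1]
\STATE $\Gamma\leftarrow$ signed dual of $G$
\LOOP
\STATE estimate all $\tau_q(x,y,\sigma)$ in $\Gamma$ to within $1/600$, using fresh samples of $W$
\IF{some estimate is at least $1/300$}
\STATE merge one such triple
\ELSE
\RETURN $\Gamma$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} performs at most $|E|$ merges. With $O(\log(|E|/\delta))$ samples per iteration, all estimates are accurate with probability at least $1-\delta$, and the output is then a $q$-reduction.

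\begin{theorem}\label{thmain}
There are absolute constants $c,C>0$ with the following property. Let $G$ be a planar single-source network with Byzantine links, and let $0<q\le1/2$. Let $\Gamma$ be any $q$-reduction, with failure probability $\pi$, and put $q^+=\min\{1/2,\;Cq\log^3(1/q)\}$.
\begin{enumerate}
\item[(a)] $R(q^+)\ge\pi$. If $\pi\ge1/600$, then $R(q^+)=1$.
\item[(b)] If $\pi\le1/2$, then $R(cq^2)\le\pi$. This bound is achieved by sending the source's bit along all simple paths and deciding $H_0$ if and only if some set of links meets every path that did not deliver $0$ and contains fewer than half of the edges of every odd cycle of $\Gamma$.
\end{enumerate}
In all cases, $\frac12R(cq^2)\le\pi\le R(q^+)$.
\end{theorem}

\begin{corollary}\label{cor}
For planar single-source networks with Byzantine links, a randomized polynomial time algorithm returns, with high probability, a number $\hat q\le1/2$ such that
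\[
c\,\hat q^{\,2}\le\alpha_{\rm blind}\le C'\hat q\log^3(1/\hat q),
\]
where $c$ and $C'$ are absolute constants.
\end{corollary}
\begin{IEEEproof}
For $q=1/2,1/4,\ldots$, compute a $q$-reduction and estimate $\pi$ to within $1/8$. Let $\hat q$ be the first value whose estimate is below $1/4$. This happens at the latest when $q<1/(600|E|)$. At $\hat q$ we have $\pi<1/2$, so (b) gives the lower bound. If $\hat q<1/2$, the reduction at $2\hat q$ has $\pi\ge1/8$, and (a) gives the upper bound. If $\hat q=1/2$, use $R(1/2)=1$, which follows by coupling $S$ with its complement.
\end{IEEEproof}

\subsection{Performance Analysis}
Two difficulties must be overcome. First, each merge is justified by an event of only constant probability, and there may be arbitrarily many merges. The attacker must realize all of them at once. The following lemma makes this possible.

\begin{lemma}\label{lemlocal}
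There are absolute constants $q_0,C_1>0$ such that the following holds for $0<q\le q_0$. Let $\mathcal E_1,\ldots,\mathcal E_n$ be increasing families of subsets of a finite set, with $\mu_q(\mathcal E_j)\ge1/600$. Suppose that, at every $W$, each element is pivotal for at most one $\mathcal E_j$. Then $\bigcap_j\mathcal E_j$ supports a $C_1q\log^3(1/q)$-spread probability measure.
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{applocal}.
\end{IEEEproof}

Second, the stopping rule controls only pairs of vertices, whereas the detector must control cycles of every length. The next lemma passes from pairs to sets of any size. A \emph{cluster} of an edge set $W$ is a connected component of the spanning subgraph with edges $W$.

\begin{lemma}\label{lemsep}
Let $0<q\le1/2$. Suppose that any two distinct vertices of a finite multigraph are connected with $\mu_q$-probability at most $1/100$. Then any $k\ge1$ distinct vertices lie in $k$ different clusters with $\mu_{q/4}$-probability at least $e^{-12(k-1)}$.
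\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{appsep}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thmain}(a)]
Since $R(1/2)=1$, we may assume that $q^+<1/2$. For large $C$, this forces $q\le q_0$.

Represent a dual edge $\{x,y\}$ of sign $\sigma$ by the vector $(\mathbf 1_x+\mathbf 1_y,\sigma)$ over $\mathbb F_2$, and put $\mathbf z=(\mathbf 0,1)$. An edge set with all degrees even decomposes into cycles. Hence $W$ contains an odd cycle if and only if $\mathbf z\in\spn W$.

A merge $(x,y,\sigma)$ acts on these vectors as the linear map that sends $(\mathbf 1_y,0)$ to $(\mathbf 1_x,\sigma)$ and fixes the other basis vectors, including $\mathbf z$. Its kernel is spanned by $(\mathbf 1_x+\mathbf 1_y,\sigma)$. Suppose that there are $n$ merges, and lift their kernel vectors to vectors $\mathbf v_1,\ldots,\mathbf v_n$ of the original space. The first $j$ merges together have kernel $V_j=\spn(\mathbf v_1,\ldots,\mathbf v_j)$. Define
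\[
\mathcal E_j=\{W:\mathbf v_j\in\spn W+V_{j-1}\}.
\]
This increasing event occurs whenever $W$ contains a path of the kind that justified merge $j$. Thus $\mu_q(\mathcal E_j)\ge1/600$. Moreover,
\[
\sum_{j=1}^n1_{\mathcal E_j}(W)=n+\dim\spn W-\dim(\spn W+V_n).
\]
Adding an edge increases the right side by at most one, so each edge is pivotal for at most one $\mathcal E_j$. Lemma~\ref{lemlocal} gives a random set $F\in\bigcap_j\mathcal E_j$ whose law is $q'$-spread, where $q'=C_1q\log^3(1/q)$. By induction on $j$, $V_n\subseteq\spn F$.

Take $W\sim\mu_q$ independent of $F$. With probability $\pi$, we have $\mathbf z\in\spn W+V_n$, and then $F\cup W$ is a cut of $G$. For every $T$,
\[
P(T\subseteq F\cup W)\le\sum_{T'\subseteq T}(q')^{|T'|}q^{|T|-|T'|}=(q'+q)^{|T|}.
\]
Therefore $\Phi(q'+q)\ge\pi$, and Theorem~\ref{thgen} gives $R(q^+)\ge\pi$. If $\pi\ge1/600$, append $\mathbf v_{n+1}=\mathbf z$ before applying Lemma~\ref{lemlocal}. Then $F$ itself is always a cut, so $R(q^+)=1$.
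\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thmain}(b)]
We count odd cycles through disjoint events, following the idea of~\cite{EST}. Let $B$ be an odd cycle of $\Gamma$, which has $|B|$ edges and $|B|$ vertices. Let $\mathcal N_B$ be the event that $B\subseteq W$, that $W\setminus B$ has no odd cycle, and that the vertices of $B$ lie in different clusters of $W\setminus B$. The last two conditions are decreasing, are independent of the first, and are implied by the same conditions on $W$. Harris' inequality and Lemma~\ref{lemsep} give
\[
\mu_{q/4}(\mathcal N_B)\ge(1-\pi)\lambda^{|B|},\qquad\lambda=e^{-12}q/4 .
\]
A cycle with edges both in $B$ and outside $B$ contains a path outside $B$ between two distinct vertices of $B$. Hence, on $\mathcal N_B$, the only odd cycle in $W$ is $B$. The events $\mathcal N_B$ are therefore disjoint, and their union has $\mu_{q/4}$-probability at most $\pi$. Consequently,
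\begin{equation}\label{peierls}
\sum_{B}\lambda^{|B|}\le\frac{\pi}{1-\pi}\le2\pi .
\end{equation}

Let $\mathcal A$ consist of the sets that contain fewer than half of the edges of every odd cycle of $\Gamma$. Merging fixes $\mathbf z$, so every cut of $G$ contains an odd cycle of $\Gamma$. Thus no union of two members of $\mathcal A$ is a cut. The stated rule is the rule of Proposition~\ref{prop} for $\mathcal A_0=\mathcal A_1=\mathcal A$. Take $c=e^{-24}/1024$ and $\alpha=cq^2$, so that $2\sqrt\alpha=\lambda/4$. By~\eqref{peierls},
\[
P_F+P_M\le2\mu_\alpha(\mathcal A^c)\le2\sum_B(2\sqrt\alpha)^{|B|}\le\pi .
\]
\end{IEEEproof}

The algorithm also gives information about Byzantine nodes. Suppose that $s$ and $o$ are not adjacent, and that all other nodes are vulnerable and have degree at most $\Delta$. Replacing each link of a cut by a fixed vulnerable endpoint turns a $q$-spread measure into a $\Delta q$-spread one. Replacing each node of a cut by all of its links turns a $q$-spread measure into a $2q^{1/\Delta}$-spread one. Indeed, there are $2^{|T|}$ ways to choose an endpoint of each link of $T$, and each choice contains at least $|T|/\Delta$ nodes. By Theorem~\ref{thgen}, the node and link blinding fractions are therefore polynomially related, with constants and exponents that depend only on $\Delta$.

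\subsection{Illustrative Examples}\label{examples}
\emph{Parallel routes.} Join $s$ to $o$ by $4^n$ disjoint paths of $n\ge2$ links. If each link fails with probability $1/2$, the probability of disconnection is at most $\exp(-2^n)$. However, choosing one uniform link from each path gives a $(1/n)$-spread cut, so $\alpha_{\rm blind}\le1/n$. Thus part (b) of Theorem~\ref{thmain} would be false without merging.

\emph{A single route.} For a path of $n$ links, the dual consists of $n$ odd loops, and $\hat q$ is of order $1/n$. Taking $\mathcal A_0=\mathcal A_1=\{\emptyset\}$ gives $R(\alpha)\le2n\alpha$. The upper bound in Corollary~\ref{cor} is therefore tight up to its logarithmic factor.

\emph{A doubled route.} Replace each link of this path by two parallel links. No merge occurs for $q<1/600$, and $\pi=1-(1-q^2)^n$, so $\hat q$ is of order $n^{-1/2}$. Let $\psi$ swap the two links of every pair. Since $S\cup\psi S$ is a cut for $S\ne\emptyset$, any families in~\eqref{dual} satisfy $\psi\mathcal A_0\cap\mathcal A_1\subseteq\{\emptyset\}$. If this intersection is empty, their probabilities sum to at most one. Otherwise neither family contains a cut, and the sum is at most $1-\alpha^2+(1-\alpha)^{2n}$. Hence $\alpha_{\rm blind}\le(\log n)/n$ for $n\ge3$, and the lower bound in Corollary~\ref{cor} is also tight up to a logarithmic factor.

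\section{Conclusion}\label{concl}
We studied detection with randomly located, fully informed Byzantines. On trees, nested clipping is exactly minimax. On arbitrary single-source networks, spread cuts determine the blinding fraction up to a square. On planar single-source networks with Byzantine links, face merging approximates the blinding fraction in polynomial time, with a guarantee that is independent of the network.

We do not know an efficient algorithm with such a guarantee for nonplanar networks. Also, the efficiency in Corollary~\ref{cor} concerns the assessment of a network. The detector of Theorem~\ref{thmain} uses all routes, and achieving its performance with limited communication and computation remains open.

\appendices
\section{Proof of Lemma~\ref{lemlocal}}\label{applocal}
We replace each $\mathcal E_j$ by a chain of increasing events on growing sets of coordinates, each very likely given the previous one. We then condition on all the chains. Step~2 adapts Friedgut's junta argument~\cite{Friedgut}, and Step~5 resembles the analysis of the conditional distribution in the Lov\'asz local lemma~\cite{HSS}.

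Set
\[
\ell=\log(1/q),\quad q_1=\lceil12000\,\ell\rceil q,\quad r=4q_1,\quad u=4\ell,\quad m=384\ell^2,\quad p=mr .
\]
Choose $q_0$ so that $\ell\ge6$, $r\le1/2000$ and $p\le1/2$. Comparison with a union of independent copies of $\mu_q$ gives
\begin{equation}\label{boost}
\mu_{q_1}(\mathcal E_j^c)\le e^{-20\ell}.
\end{equation}

\emph{Step 1: A thinning inequality.} Let $(\mathsf Th)(W)$ be the expectation of $h$ after each element of $W$ is retained independently with probability $1/m$. We claim that
\begin{equation}\label{thin}
\|\mathsf Th\|_{L^m(\mu_p)}\le\|h\|_{L^u(\mu_r)} .
\end{equation}
We may assume $h\ge0$. As $u\le m$, the inequality tensorizes by Minkowski's integral inequality, so one coordinate suffices. By scaling and continuity, take $h(0)=1$ and $h(1)=1+x$ with $x\ge-1$. Then $\mathsf Th$ takes the values $1$ and $1+x/m$.

If $x\ge1$, the left side of~\eqref{thin} is at most $1+x/m\le\frac34(1+x)$. The right side is at least $r^{1/u}(1+x)\ge e^{-1/4}(1+x)$, which is larger.

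If $|x|\le1$, the logarithm of the left side is at most $r(e^x-1)\le r(x+0.72x^2)$. Put $y=(1+x)^4-1$, so that $|y|\le15|x|$ and $y/4\ge x+0.75x^2$. Since $u\ge4$, the logarithm of the right side is at least
\[
\tfrac14\log(1+ry)\ge\tfrac14(ry-r^2y^2)\ge r(x+0.72x^2).
\]
This proves~\eqref{thin}.

\emph{Step 2: Approximation using influential coordinates.} In Steps 2--4 we fix $j$ and omit it from the notation. Let $I_e(t)$ be the $\mu_t$-probability that $e$ is pivotal for $\mathcal E$. Let $\bar I_e$ be its average over $t\in[q_1,2q_1]$, and put $J(\eta)=\{e:\bar I_e\ge\eta\}$. Let $f=1_{\mathcal E^c}$, and let $g_t(W)$ be the expectation of $f$ after each element of $W$ is retained with probability $t/r$. Let $g$ be the average of $g_t$ over $[q_1,2q_1]$. Conditioning on $J$ will mean conditioning on $W\cap J$. We claim that, for $0<\eta<1$,
\begin{equation}\label{junta}
\big\|g-\E_r[g\mid J(\eta)]\big\|_{L^2(\mu_r)}^2\le4\eta^{1/(6\ell)} .
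\end{equation}

Fix $t$, and take Fourier coefficients with respect to $\mu_t$. The biased hypercontractive inequality~\cite[Ch.~10]{ODonnell} states that, for $t\le1/2$ and $0\le\gamma\le\sqrt t/3$,
\[
\sum_A\gamma^{|A|}\hat\varphi(A)^2\le\|\varphi\|_{L^{4/3}(\mu_t)}^2 .
\]
Let $\varphi_e$ be the indicator that $e$ is pivotal. For $\varphi_e$, the sum on the left is at most $I_e(t)^{3/2}$ at $\gamma=\sqrt q/3$, and equals $I_e(t)$ at $\gamma=1$. Since $(\sqrt q/3)^{1/\ell}\ge1/2$, H\"older's inequality bounds it by $I_e(t)^{1+1/(2\ell)}$ at $\gamma=1/2$.

The $\mu_r$-Fourier coefficient of $g_t$ at $A$ is $\rho^{|A|}\hat f(A)$, where $\rho^2=t(1-r)/(r(1-t))\le1/2$. For $e\in A$, we have $\hat f(A)^2=t(1-t)\hat\varphi_e(A\setminus\{e\})^2$. With $J=J(\eta)$, it follows that
\begin{equation}\label{fixedt}
\big\|g_t-\E_r[g_t\mid J]\big\|_2^2\le\sum_{e\notin J}\sum_{A\ni e}2^{-|A|}\hat f(A)^2\le q_1\sum_{e\notin J}I_e(t)^{1+1/(2\ell)} .
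\end{equation}

Put $\xi=\eta^{2/3}$ and $F(t)=\mu_t(\mathcal E)$. Call $t$ regular if $t+\xi q_1\le2q_1$ and $F(t+\xi q_1)-F(t)\le\sqrt\xi$. As $F$ is increasing and bounded by one, Markov's inequality shows that the other values of $t$ form a fraction at most $\xi+\sqrt\xi\le2\eta^{1/3}$ of the interval.

Let $F_1$ and $F_0$ be the probabilities of $\mathcal E$ with $e$ forced present and absent. Both are increasing in $t$, with $I_e=F_1-F_0$ and $F=(1-t)F_0+tF_1$. For $t'\ge t$, this gives $F(t')-F(t)\ge(1-t)(F_0(t')-F_0(t))$, and hence $I_e(t')\ge I_e(t)-2(F(t')-F(t))$. For regular $t$ and $e\notin J$, we obtain
\[
\eta>\bar I_e\ge\xi\big(I_e(t)-2\sqrt\xi\big),\qquad\text{so}\qquad I_e(t)\le3\eta^{1/3}.
\]
Russo's formula gives $q_1\sum_e\bar I_e\le1$. Average over $t$, using~\eqref{fixedt} at regular values and the trivial bound one elsewhere. By convexity, the left side of~\eqref{junta} is at most $2\eta^{1/3}+(3\eta^{1/3})^{1/(2\ell)}\le4\eta^{1/(6\ell)}$.

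\emph{Step 3: Approximation with very small exceptional probability.} For $k\ge0$, define
\[
\zeta_k=\exp(-20\ell\,2^k),\qquad\eta_k=\zeta_k^{6\ell},\qquad\epsilon_k=2^{-k-3}.
\]
Thus $\eta_{k+1}=\eta_k^2$. Let $J_0=\emptyset$, and let $J_k=J(\eta_k)$ for $k\ge1$. The function $h_k=g-\E_r[g\mid J_k]$ satisfies $|h_k|\le1$ and $\E_r|h_k|^u\le4\zeta_k$. This follows from~\eqref{junta} for $k\ge1$ and from~\eqref{boost} for $k=0$.

Let $Z=\mathsf Tg$ and $Z_k=\E_p[Z\mid J_k]$, so that $Z-Z_k=\mathsf Th_k$. Since $4\epsilon_k^{-u}\le\zeta_k^{-1/2}$, inequality~\eqref{thin} gives
\[
\mu_p(|Z-Z_k|>\epsilon_k)\le(4\zeta_k\epsilon_k^{-u})^{m/u}\le\zeta_k^{48\ell}=\eta_k^8 .
\]
The event $\mathcal Q_k=\{Z_k\le\frac12-3\epsilon_k\}$ is determined by $J_k$. Consecutive thresholds differ by $\epsilon_k+\epsilon_{k+1}$, so
\begin{equation}\label{increment}
\mu_p(\mathcal Q_k\setminus\mathcal Q_{k+1})\le2\eta_k^8 .
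\end{equation}
By~\eqref{boost}, $\mathcal Q_0$ is the whole space. Choose $N\ge1$ so large that, for every $j$, the set $J_N$ contains all coordinates on which $\mathcal E$ depends. Then $Z_N=Z$. Since $\mathcal E^c$ is decreasing, $Z=1$ on $\mathcal E^c$, and therefore $\mathcal Q_N\subseteq\mathcal E$.

\emph{Step 4: A chain of increasing events.} Define $\mathcal D_N=\mathcal E$ and, for $k=N-1,\ldots,0$,
\[
\mathcal D_k=\{W:\mu_p(\mathcal D_{k+1}^c\mid W\cap J_k)\le\eta_k^3\}.
\]
Each $\mathcal D_k$ is increasing and is determined by $J_k$. Put $d_k=\mu_p(\mathcal Q_k\setminus\mathcal D_k)$. Then $d_N=0$, and Markov's inequality with~\eqref{increment} gives
\[
d_k\le\eta_k^{-3}\mu_p(\mathcal Q_k\setminus\mathcal D_{k+1})\le\eta_k^{-3}(2\eta_k^8+d_{k+1}).
\]
Backward induction yields $d_k\le3\eta_k^5\le\eta_k^4$. Thus $\mathcal D_0$ is nonempty. As it depends on no coordinate, it is the whole space.

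For any increasing event $\mathcal F$, condition on $W\cap J_k$ and apply Harris' inequality to the remaining coordinates. This gives
\begin{equation}\label{add}
\mu_p(\mathcal F\cap\mathcal D_k\cap\mathcal D_{k+1})\ge(1-\eta_k^3)\,\mu_p(\mathcal F\cap\mathcal D_k).
\end{equation}

\emph{Step 5: Conditioning on all chains.} Restore the index $j$, and let $\mathcal D=\bigcap_{j,k}\mathcal D_{j,k}$. Then $\mathcal D\subseteq\bigcap_j\mathcal E_j$, and repeated use of~\eqref{add} shows that $\mu_p(\mathcal D)>0$.

Fix a set $T$. Let $\mathcal D^T$ be the intersection of those $\mathcal D_{j,k}$ for which $J_{j,k}\cap T=\emptyset$. For each $j$, these form an initial segment of the chain. The hypothesis on pivotal elements gives $\sum_j\bar I_{j,e}\le1$. Hence at most $|T|/\eta_{k+1}=|T|\eta_k^{-2}$ of the sets $J_{j,k+1}$ meet $T$. Insert the missing events in increasing order of $k$, using~\eqref{add} each time. We obtain
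\[
\frac{\mu_p(\mathcal D)}{\mu_p(\mathcal D^T)}\ge\prod_{k\ge0}(1-\eta_k^3)^{|T|\eta_k^{-2}}\ge\exp\Big(-2|T|\sum_{k\ge0}\eta_k\Big)\ge2^{-|T|}.
\]
Since $\mathcal D^T\supseteq\mathcal D$ does not depend on the coordinates in $T$,
\[
\mu_p(T\subseteq W\mid\mathcal D)\le p^{|T|}\,\frac{\mu_p(\mathcal D^T)}{\mu_p(\mathcal D)}\le(2p)^{|T|}.
\]
As $2p\le C_1q\ell^3$ for an absolute constant $C_1$, the measure $\mu_p(\cdot\mid\mathcal D)$ has the required properties.

\section{Proof of Lemma~\ref{lemsep}}\label{appsep}
Merging vertices that are likely to be connected also appears, as a sparsification step, in the reliability algorithm of~\cite{FFG}. Here we need a bound for arbitrary vertex sets in the merged graph. Let $Y$ be a set of $k\ge2$ vertices. Let $\Pi(W)$ be the partition of $Y$ induced by the clusters of $W$, and let $\kappa$ be its number of blocks.

\emph{Step 1: There are many blocks on average.} We show that, for $t\le q/2$,
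\begin{equation}\label{blocks}
\E_t[k-\kappa]\le\tfrac34(k-1).
\end{equation}
Take independent $W,W'\sim\mu_t$. Form a bipartite multigraph $\Lambda$ whose nodes are the clusters of $W$ and the clusters of $W'$ that meet $Y$. Each $y\in Y$ gives an edge joining its two clusters. For a node $K$, let $b(K)$ be the largest number of edges at $K$ whose other endpoints lie in one component of $\Lambda-K$.

In a depth-first search forest of $\Lambda$, every edge joins a node to one of its proper ancestors. All proper ancestors of $K$ lie in one component of $\Lambda-K$. Charging each edge to its lower endpoint gives
\begin{equation}\label{dfs}
k\le\sum_Kb(K).
\end{equation}

Condition on a given vertex set $K$ being a cluster of $W$. This event depends only on the edges of $W$ that touch $K$. The other edges of $W$, together with $W'$, are therefore stochastically dominated by $\mu_q$. They connect to one another the $b(K)$ vertices of $K\cap Y$ counted above. Counting ordered pairs, we get $\E[b(K)(b(K)-1)\mid K]\le|K\cap Y|^2/100$, and so
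\[
\E[b(K)\mid K]\le1+|K\cap Y|/10 .
\]
The same holds for clusters of $W'$. Now~\eqref{dfs} gives $k\le2(\E_t\kappa+k/10)$, that is, $\E_t[k-\kappa]\le0.6k$. This proves~\eqref{blocks} for $k\ge5$. For $k\le4$, it suffices to note that $k-\kappa$ is at most the number of connected pairs, whose mean is at most $k(k-1)/200$.

\emph{Step 2: Refining a typical partition is not too unlikely.} For a partition $\varpi$ of $Y$, let $\mathcal R_\varpi$ be the decreasing event that $\Pi(W)$ refines $\varpi$. We show that, for $t\le1/2$,
\begin{equation}\label{entropy}
\E_t\big[-\log\mu_t(\mathcal R_\Pi)\big]\le2t\,\frac{d}{dt}\E_t[k-\kappa].
\end{equation}
Order the edges. Let $p_e$ be the conditional probability that $e\in W$, given $\Pi$ and the states of the earlier edges. Given $\Pi=\varpi$, generate $W$ in this order, and form $W''\subseteq W$ by retaining a present edge with probability $\min\{1,t/p_e\}$. Then $W''\in\mathcal R_\varpi$. Given the past of both sets, $e$ belongs to $W''$ with probability $\min\{p_e,t\}$.

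By convexity, the binary relative entropy satisfies $d(x\|t)\le(1-x/t)\,d(0\|t)\le2(t-x)$ for $0\le x\le t$. The chain rule and the convexity of relative entropy give
\[
-\log\mu_t(\mathcal R_\varpi)\le D(P_{W''\mid\Pi=\varpi}\,\|\,\mu_t)\le2\sum_e\E[(t-p_e)_+\mid\Pi=\varpi].
\]
If we condition on $\Pi$ and on all edges other than $e$, the probability that $e\in W$ equals $t$ unless $e$ is pivotal for $\Pi$. Jensen's inequality therefore gives $\E(t-p_e)_+\le t\,\mu_t(e\text{ is pivotal for }\Pi)$. An edge pivotal for $\Pi$ changes $\kappa$ by exactly one, so Russo's formula proves~\eqref{entropy}.

\emph{Step 3: Separating all the vertices.} By~\eqref{blocks}, the derivative in~\eqref{entropy} is at most $3(k-1)/q$ at some $t\in[q/4,q/2]$. For this $t$, the right side of~\eqref{entropy} is at most $3(k-1)$.

Let $e^{-\theta(Y)}$ be the $\mu_{q/4}$-probability that the vertices of $Y$ lie in different clusters. Let $\Theta$ be the maximum of $\theta(Y)/(|Y|-1)$ over all sets of at least two vertices. It is finite, because $W=\emptyset$ has positive probability.

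The vertices of $Y$ lie in different clusters if $\mathcal R_\varpi$ occurs and, within each block of $\varpi$, the vertices lie in different clusters. All of these events are decreasing. Harris' inequality and $\mu_{q/4}(\mathcal R_\varpi)\ge\mu_t(\mathcal R_\varpi)$ give
\[
\theta(Y)\le-\log\mu_t(\mathcal R_\varpi)+\Theta\,(k-|\varpi|),
\]
where $|\varpi|$ is the number of blocks. Average over $\varpi$ distributed as $\Pi$ under $\mu_t$. By~\eqref{blocks}, $\theta(Y)\le(3+\frac34\Theta)(k-1)$. Since $Y$ was arbitrary, $\Theta\le3+\frac34\Theta$. Thus $\Theta\le12$, which proves the lemma.

\begin{thebibliography}{99}
\bibitem{MMT} S.~Marano, V.~Matta, and L.~Tong, ``Distributed detection in the presence of Byzantine attacks,'' \emph{IEEE Trans. Signal Process.}, vol.~57, no.~1, 2009.
\bibitem{Ktree} B.~Kailkhura, S.~Brahma, Y.~S. Han, and P.~K. Varshney, ``Distributed detection in tree topologies with Byzantines,'' arXiv:1309.4513, 2013.
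\bibitem{Ksource} B.~Kailkhura, S.~Brahma, B.~Dulek, Y.~S. Han, and P.~K. Varshney, ``Distributed detection in tree networks: Byzantines and mitigation techniques,'' arXiv:1410.5904, 2014.
\bibitem{Huber} P.~J. Huber, ``A robust version of the probability ratio test,'' \emph{Ann. Math. Statist.}, vol.~36, no.~6, 1965.
\bibitem{Ho} J.~Ho, W.~P. Tay, T.~Q.~S. Quek, and E.~K.~P. Chong, ``Robust decentralized detection and social learning in tandem networks,'' arXiv:1501.05847, 2015.
\bibitem{MPW} A.~Moitra, W.~Perry, and A.~S. Wein, ``How robust are reconstruction thresholds for community detection?'' arXiv:1511.01473, 2015.
\bibitem{Dolev} D.~Dolev, ``The Byzantine generals strike again,'' \emph{J. Algorithms}, vol.~3, no.~1, 1982.
\bibitem{MC} A.~Mallick and I.~Chebolu, ``What information survives authenticated Byzantine communication?'' arXiv:2611.30473, 2026.
\bibitem{MT} A.~Maurer and S.~Tixeuil, ``A scalable Byzantine grid,'' arXiv:1210.4640, 2012.
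\bibitem{Li} C.~Li, ``On $p$-spread measures,'' arXiv:2609.08967, 2026.
\bibitem{FKNP} K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park, ``Thresholds versus fractional expectation-thresholds,'' \emph{Ann. of Math.}, vol.~194, no.~2, 2021.
\bibitem{EST} P.~Easo, F.~Severo, and V.~Tassion, ``Counting minimal cutsets and $p_c<1$,'' arXiv:2412.04539, 2024.
\bibitem{Grimmett} G.~Grimmett, \emph{Percolation}, 2nd ed. Springer, 1999.
\bibitem{Tal} M.~Talagrand, ``Are many small sets explicitly small?'' in \emph{Proc. ACM STOC}, 2010.
\bibitem{Friedgut} E.~Friedgut, ``Boolean functions with low average sensitivity depend on few coordinates,'' \emph{Combinatorica}, vol.~18, no.~1, 1998.
\bibitem{HSS} B.~Haeupler, B.~Saha, and A.~Srinivasan, ``New constructive aspects of the Lov\'asz local lemma,'' \emph{J. ACM}, vol.~58, no.~6, 2011.
\bibitem{ODonnell} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
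\bibitem{FFG} W.~Feng, Y.~Fu, and H.~Guo, ``Approximating two-terminal network reliability,'' arXiv:2608.02523, 2026.
\end{thebibliography}
\end{document}
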